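\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\En}{\mathsf E_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\title{Estimation for High-Dimensional Hawkes Processes with Inhibition:\\
Sharp Regimes and Faster Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a balanced network of $N$ exciting and $N$ inhibiting Hawkes processes, observed up to time $T$, whose potential is close to a Cox--Ingersoll--Ross (CIR) process with Feller index $\nu$. Belmabrouk, Ben Alaya and Erny obtained asymptotic normality of moment estimators for $\nu>4$ and $\log N\gg T^{7/2}$. We find the exact range of validity of their estimators. They are consistent if and only if $\nu\ge1$, with no relation between $N$ and $T$. We compute the leading bias and deduce a necessary and sufficient condition for asymptotic normality. For $\nu>2$ it can be met exactly when $N\gg T$. The limit theorem includes the fluctuations of the jump rate estimator at rate $\sqrt{NT}$, which had been left open. We then construct explicit estimators that are asymptotically normal for every $\nu>0$ and every joint regime. Finally, when the potential is sampled with a sufficiently small step $\Delta$, we estimate the drift at rate $\sqrt T/\Delta$ instead of $\sqrt T$, although the number of events between two samples may diverge.
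\end{abstract}

\section{Introduction}

In a Hawkes process \cite{Hawkes}, each event changes the rate of later events. Models of neural networks and of order books involve many such processes, some exciting and some inhibiting. When the two effects are balanced, the collective activity of a large network is diffusive \cite{ELL}. It is then natural to estimate the parameters from this collective activity, without recording individual events.

We consider the model of Belmabrouk, Ben Alaya and Erny \cite{BBE}. There are $N$ exciting and $N$ inhibiting particles, with a common potential
\begin{equation}\label{eq:X}
X^N_t=x+\int_0^t\alpha(v_0-X^N_s)\,ds+\frac1{\sqrt N}\big(Z^{N,+}_t-Z^{N,-}_t\big).
\end{equation}
The processes $Z^{N,\pm}$ count the events of the two populations. They have no common jumps, and each has intensity $Na(X^N_{t-})_+$. The parameters $v_0,a,\alpha$ and the initial value $x$ are positive. As $N\to\infty$, the potential approaches the CIR process
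\begin{equation}\label{eq:CIR}
d\bar X_t=\alpha(v_0-\bar X_t)\,dt+\sqrt{2a\bar X_t}\,dB_t,\qquad \bar X_0=x.
\end{equation}
This diffusion is ergodic. Its invariant law $\gamma$ is the Gamma law with shape and rate
\[
\nu=\alpha v_0/a,\qquad \beta=\alpha/a,
\]
and it stays positive exactly under the Feller condition $\nu\ge1$.

Starting from estimators for \eqref{eq:CIR} studied in \cite{BK}, the paper \cite{BBE} defines explicit estimators of $(v_0,a,\alpha)$. For $\nu>4$, it proves consistency when $\log N\gg T^2$ and asymptotic normality when $\log N\gg T^{7/2}$. The limit found there for $a$ is degenerate, and normality at the correct rate $\sqrt{NT}$ is left open \cite[Remark 3.5]{BBE}. We improve these results in three ways.
\begin{itemize}
\item For the same estimators, we replace the sufficient conditions by necessary and sufficient ones, and we prove the limit theorem for $a$ at rate $\sqrt{NT}$. Under the hypothesis $\nu>4$ of \cite{BBE}, the population needs only to grow faster than $T$.
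\item We give other explicit estimators, for which neither a Feller condition nor a relation between $N$ and $T$ is needed. The limiting covariance is unchanged.
\item We show that the rate $\sqrt T$ for $(v_0,\alpha)$ can be beaten with sampled values of the potential alone. For example, the rate $\sqrt{NT}$ is reached with about $\sqrt N$ unobserved events between consecutive samples.
\end{itemize}

Several ingredients of the new estimators are classical. Estimating equations built on the exact conditional mean are studied in \cite{BS,OR}, and weights of the form $1/(y+c)$ are used in \cite{WW,dRdC}. For the CIR process itself, efficient estimation and local asymptotic normality with an arbitrary vanishing step are treated in \cite{CHM,Ning}. The relation between a small-jump experiment and its diffusion limit is studied in \cite{DH,KMW}. Jumps are removed before estimating a drift in \cite{Mai,GLM}, by thresholding large increments. Here a single increment may contain many jumps, and we remove them by working modulo the jump size.

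The proofs in \cite{BBE} compare the laws of $X^N$ and $\bar X$ over $[0,T]$, with an error that grows exponentially in $T$. We use instead the martingale method based on the Poisson equation (see \cite{Bha}), applied to $X^N$ itself. The difficulty is to obtain estimates near zero that are uniform in $N$, because $X^N$ takes negative values and is not an affine process. Our test functions are mixtures of exponentials, modelled on those used for branching processes with immigration \cite{Pinsky,DFM}. The key observation is that the non-affine part of the generator contributes a term of known sign and size (Proposition~\ref{P1}).

Section~\ref{sec:stat} defines the estimators. The results are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:disc}, and proved in Sections~\ref{sec:T1}--\ref{sec:T4}. The appendices contain a priori estimates and the standard martingale theorems that we use.

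\section{Statistical model}\label{sec:stat}

The integer $N$ is known and $(v_0,a,\alpha)\in(0,\infty)^3$ is unknown. Given a sequence with $N^{-1/2}\ll\eta_N\ll1$, put
\[
I^N_T=\frac1T\int_0^TX^N_s\,ds,\qquad J^N_T=\frac1T\int_0^T\frac{ds}{X^N_s+\eta_N}.
\]
Let $\bar I_T$ and $\bar J_T$ be the time averages of $\bar X$ and $1/\bar X$ on $[0,T]$. The estimators of \cite{BBE} are
\[
\widehat v_0=I^N_T,\qquad \widehat a=\frac{[X^N]_T}{2TI^N_T},\qquad
\widehat\alpha=\frac{\widehat a}{I^N_T-1/J^N_T},
\]
where $[X^N]$ is the quadratic variation.

We now define the new estimators. For $a$ we only change the denominator:
\[
\widetilde a=\frac{[X^N]_T}{2\int_0^T(X^N_s)_+\,ds}.
\]
For $(v_0,\alpha)$ we use only the samples $x_k=X^N_{k\Delta}$, $0\le k\le n$, where $T=n\Delta$. For $0\le k<n$, set
\[
d_k=x_{k+1}-x_k,\qquad m_k=\frac{x_k+x_{k+1}}2,\qquad w_k=\frac1{(x_k)_++N^{-1/2}+\sqrt\Delta},
\]
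and write $\En u=n^{-1}\sum_{k<n}u_k$. Given responses $Y=(Y_k)_{k<n}$, we fit the relation $Y_k\approx\Delta\,\theta\,(v-m_k)$ by making the residuals orthogonal to $1$ and $w$. This gives
\begin{equation}\label{eq:fit}
\theta(Y)=\frac{\En(wY)-\En w\,\En Y}{\Delta\,(\En w\,\En m-\En(wm))},\qquad
v(Y)=\En m+\frac{\En Y}{\Delta\,\theta(Y)},
\end{equation}
and we put $\alpha(Y)=\frac2\Delta\operatorname{artanh}(\Delta\,\theta(Y)/2)$. The fit is used twice.
\begin{enumerate}
\item The first estimators are $\widetilde v_0=v(d)$ and $\widetilde\alpha=\alpha(d)$.
\item Let $\widehat z_k$ be an integer nearest to $\sqrt N\,\big(d_k-\Delta\,\theta(d)(\widetilde v_0-m_k)\big)$, and let $d^*_k=d_k-\widehat z_k/\sqrt N$. The refined estimators are $v_0^*=v(d^*)$ and $\alpha^*=\alpha(d^*)$.
\end{enumerate}
The integer $\widehat z_k$ estimates the number of exciting events minus the number of inhibiting events in the $k$-th interval. An undefined expression is given the value $1$. In all our results, this happens with probability tending to zero.

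\section{Main results}\label{sec:main}

The words ``as $N,T\to\infty$'' refer to an arbitrary sequence of pairs $(N,T)$ in which both coordinates diverge. Our first result extends \cite[Theorem 3.1]{BBE}, where $\nu>4$, $g\in C^3_b$ and $\log N\gg T^2$.

\begin{theorem}\label{T1}
Let $\nu>1$. For every bounded continuous $g:\R^3\to\R$,
\[
\lim_{N\to\infty}\ \sup_{T\ge1}\ \big|\E\, g(X^N_T,I^N_T,J^N_T)-\E\, g(\bar X_T,\bar I_T,\bar J_T)\big|=0 .
\]
\end{theorem}

\begin{theorem}[Consistency]\label{T2}
For every $\nu>0$, as $N,T\to\infty$,
\[
(\widehat v_0,\widehat a,\widehat\alpha)\xrightarrow{\PP}\Big(v_0,\ a,\ \frac{\alpha}{\nu\wedge1}\Big).
\]
In particular, the triple is consistent if and only if $\nu\ge1$.
\end{theorem}

The fluctuations are described by the covariance matrix and the bias function
\[
\Sigma=\begin{pmatrix}
\dfrac{2av_0}{\alpha^2}&0&-\dfrac{2a}\alpha\\[3mm]
0&\dfrac a{2v_0}&0\\[3mm]
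-\dfrac{2a}\alpha&0&\dfrac{2\alpha}{\nu\wedge1}
\end{pmatrix},\qquad
\rho(\eta)=\begin{cases}
\frac{\nu-1}{\nu-2}\,\beta\eta,&\nu>2,\\[1mm]
\beta\eta\log(1/\eta),&\nu=2,\\[1mm]
(\nu-1)\Gamma(2-\nu)(\beta\eta)^{\nu-1},&1<\nu<2,\\[1mm]
1/\log(1/\eta),&\nu=1.
\end{cases}
\]

\begin{theorem}[Asymptotic normality]\label{T3}
Let $N,T\to\infty$, and set
\[
\mathcal E=\Big(\sqrt T(\widehat v_0-v_0),\ \sqrt{NT}(\widehat a-a),\ \sqrt T(\widehat\alpha-\alpha)\Big).
\]
\begin{itemize}
\item[(i)] If $\nu\ge1$, then
\[
\mathcal E=\zeta+\Big(0,\ D,\ \alpha\sqrt T\rho(\eta_N)\,(1+\oP(1))\Big),
\]
where $\zeta\law\mathcal N(0,\Sigma)$ and $0\le D=\OP(\sqrt{T/N^\nu})$.
\item[(ii)] The vector $\mathcal E$ has a centered Gaussian limit if and only if
\[
\nu\ge1\qquad\text{and}\qquad\sqrt T\rho(\eta_N)\to0 .
\]
The limit is then $\mathcal N(0,\Sigma)$.
\item[(iii)] For every $\nu>0$, the first coordinate of $\mathcal E$ converges in law to $\mathcal N(0,\Sigma_{11})$. The second converges in law to $\mathcal N(0,\Sigma_{22})$ if and only if $T=o(N^\nu)$.
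\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $T=T_N\to\infty$. A sequence $N^{-1/2}\ll\eta_N\ll1$ for which $\mathcal E$ has a centered Gaussian limit exists exactly in the following cases.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\nu>2$&$\nu=2$&$1<\nu<2$&$\nu=1$&$\nu<1$\\
\midrule
$T=o(N)$&$T=o(N/\log^2N)$&$T=o(N^{\nu-1})$&$T=o(\log^2N)$&never\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}
The statement of \cite[Theorem 3.4]{BBE} does not link $\eta_N$ to $T$. Its proof takes $\eta_N$ small, and part (ii) shows that this cannot be avoided. Also, the last entry of the $3\times3$ matrix in that statement should read $-(\alpha v_0-a)^2/a$, as the final computation of its proof shows. With this correction, the covariance obtained there for $(v_0,\alpha)$ agrees with $\Sigma$.
\end{remark}

The restrictions in Corollary~\ref{cor} come from the estimators and not from the model. The next theorem removes them, and then improves the rate.

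\begin{theorem}[All regimes, and faster rates]\label{T4}
Let $\nu>0$ be arbitrary. Let $N,T\to\infty$ and $\Delta\to0$.
\begin{itemize}
\item[(i)] With no relation between $N$, $T$ and $\Delta$,
\[
\Big(\sqrt T(\widetilde v_0-v_0),\ \sqrt{NT}(\widetilde a-a),\ \sqrt T(\widetilde\alpha-\alpha)\Big)\law\mathcal N(0,\Sigma).
\]
\item[(ii)] If moreover
\begin{equation}\label{eq:mesh}
N\Delta^2\Big(\Delta+\frac1T\Big)\log^3n\longrightarrow0,
\end{equation}
then
\[
\Big(\frac{\sqrt{12\,T}}{\alpha\Delta}(v^*_0-v_0),\ \sqrt{NT}(\widetilde a-a),\ \frac{\sqrt{12\,T}}{\alpha\Delta}(\alpha^*-\alpha)\Big)\law\mathcal N(0,\Sigma).
\]
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

We report no new simulations, but $\Sigma$ can be compared with \cite[Table 1]{BBE}. For $v_0=4$, $a=1.5$, $\alpha=2$, $N=2000$ and $T=300$, the asymptotic variances of $\widehat v_0,\widehat a,\widehat\alpha$ are $1.00\cdot10^{-2}$, $3.13\cdot10^{-7}$ and $1.33\cdot10^{-2}$. The mean squared errors reported there are $1.01\cdot10^{-2}$, $3.24\cdot10^{-7}$ and $1.48\cdot10^{-2}$.

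The refinement in Theorem~\ref{T4}(ii) multiplies the asymptotic covariance of the drift estimators by $\alpha^2\Delta^2/12$. If $\Delta\asymp N^{-1/2}$ and $\log N\asymp\log T$, then \eqref{eq:mesh} holds and all three parameters are estimated at rate $\sqrt{NT}$. This is the rate that the simulations of \cite{BBE} suggest for the likelihood estimator, which requires every event time.

The refinement relies on the exact jump size $N^{-1/2}$, so it needs data that are precise on that scale. We do not claim that its rate is minimax. Note also that a fully resolved path determines $(v_0,\alpha)$ exactly, through any non-constant arc between two jumps. This is why we build the new drift estimators from samples. The estimator $\widetilde a$, like $\widehat a$, uses the quadratic variation.

\section{Proof of Theorem~\ref{T1}}\label{sec:T1}

This section also sets up the tools for the other proofs. We drop the superscript $N$ and write
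\[
h=N^{-1/2},\quad \eta=\eta_N,\quad b=\alpha v_0,\quad q=(v_0-a/\alpha)_+,\quad I=I^N_T,\quad J=J^N_T .
\]
We assume $T\ge1$ and $\eta\ge2(\nu+1)h$. Positive constants $c,C$ do not depend on $N,T,\eta,\Delta$. Let $\mu=T^{-1}\int_0^T\delta_{X_s}ds$ be the occupation measure. The integration variable is called $y$, so that $I=\mu(y)$, $\gamma(y)=v_0$ and $\gamma(1/y)=1/q\in(0,\infty]$.

Jumps occur only from positive states, and the drift is positive on $(-\infty,0]$. Hence $X_t>-h$ for all $t$. Put $\nabla_\pm f(y)=\pm(f(y\pm h)-f(y))/h$. The generator of $X$ is
\[
\A f(y)=(b-\alpha y)f'(y)+ay_+\,\frac{f(y+h)+f(y-h)-2f(y)}{h^2},\qquad y>-h,
\]
where terms carrying the factor $y_+$ are read as $0$ when $y\le0$. The following lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{L1}
(i) There is $\lambda_0>0$ such that, for all $N$, $t$ and $r$,
\[
\E e^{\lambda_0X_t}\le C,\qquad \PP\Big(\sup_{s\le T}X_s\ge r\Big)\le CTe^{-\lambda_0r}.
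\]
(ii) As $N,T\to\infty$, $X_T\law\gamma$.
\end{lemma}

If $f\in C^1(-h,\infty)$ has a bounded derivative, It\^o's formula gives
\begin{equation}\label{eq:ito}
T\mu(\A f)=f(X_T)-f(x)-M^f_T,
\end{equation}
where $M^f$ is a square-integrable martingale with jumps at most $h\|f'\|_\infty$. We also use the martingales
\[
M_t=h(Z^+_t-Z^-_t),\qquad M^\circ_t=h\Big(Z^+_t+Z^-_t-2Na\int_0^t(X_s)_+ds\Big).
\]
Their predictable brackets are
\begin{equation}\label{eq:br}
\begin{gathered}
\langle M\rangle_T=\langle M^\circ\rangle_T=2aT\mu(y_+),\qquad\langle M,M^\circ\rangle_T=0,\\
\langle M^f\rangle_T=aT\mu\big(y_+[(\nabla_+f)^2+(\nabla_-f)^2]\big),\\
\langle M^f,M\rangle_T=aT\mu\big(y_+[\nabla_+f+\nabla_-f]\big),\qquad
\langle M^f,M^\circ\rangle_T=aT\mu\big(y_+[\nabla_+f-\nabla_-f]\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{L2}
Let $N,T\to\infty$, and let $f=f_N\in C^1(-h,\infty)$ satisfy $|f'|\le C$. Then $\mu(\A f)=\OP(T^{-1/2})$. If in addition $\sup_{y\ge\delta}|f'(y)|\to0$ for every $\delta>0$, then $\mu(\A f)=\oP(T^{-1/2})$.
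\end{lemma}

\begin{proof}
By Lemma~\ref{L1}, $\E|f(X_T)-f(x)|\le C$. For $h\le\delta$, splitting the bracket at $y=2\delta$ gives $\E\langle M^f\rangle_T\le CT(\delta+\sup_{y\ge\delta}|f'(y)|^2)$. Both claims follow from \eqref{eq:ito}.
\end{proof}

\subsection{An approximate Poisson equation}

For $u,\lambda\ge0$, define
\begin{gather*}
\psi(u)=\frac{2(\cosh hu-1)}{h^2},\qquad R(u)=\alpha u+a\psi(u),\\
L(\lambda)=\exp\Big(-\int_0^\lambda\frac{bu}{R(u)}\,du\Big),\qquad
U_\lambda(y)=L(\lambda)\int_0^\lambda\frac{1-e^{-uy}}{R(u)L(u)}\,du .
\end{gather*}
Replacing $\psi(u)$ by $u^2$ turns $L$ into $\bar L(\lambda)=(1+\lambda/\beta)^{-\nu}$, the Laplace transform of $\gamma$.

\begin{proposition}\label{P1}
For all $\lambda\ge0$ and $y>-h$,
\begin{gather}
e^{-\lambda y_+}\le L(\lambda)+\A U_\lambda(y)\le e^{-\lambda y},\label{eq:key}\\
\max\big(\bar L(\lambda),ch^\nu\big)\le L(\lambda)\le\bar L(\lambda)e^{\nu h\lambda}.\label{eq:L}
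\end{gather}
The function $U_\lambda$ is concave, and for each $\delta>0$,
\begin{equation}\label{eq:U}
0\le U_\lambda'(y)\le e^{\lambda h}/b,\qquad \sup_{y\ge\delta}U'_\lambda(y)\le C_\delta L(\lambda).
\end{equation}
The constants do not depend on $\lambda$.
\end{proposition}

\begin{proof}
Since $y_+=y+y_-$, the generator maps $y\mapsto1-e^{-uy}$ to
\[
(bu-yR(u))e^{-uy}-a\psi(u)\,y_-e^{-uy}
=R(u)L(u)\,\partial_u\Big(\frac{e^{-uy}}{L(u)}\Big)-a\psi(u)\,y_-e^{uy_-}.
\]
Integrating in $u$, we get
\[
\A U_\lambda(y)=e^{-\lambda y}-L(\lambda)-\int_0^\lambda\frac{L(\lambda)}{L(u)}\,\frac{a\psi(u)}{R(u)}\,y_-e^{uy_-}\,du .
\]
Both fractions lie in $[0,1]$. The integral therefore lies between $0$ and $e^{\lambda y_-}-1=e^{-\lambda y}-e^{-\lambda y_+}$. This proves \eqref{eq:key}.

We have $\psi(u)\ge u^2$ for all $u$, and $\psi(u)\le u^2+h^2u^4$ when $hu\le1$. Hence
\[
0\le\frac{bu}{\alpha u+au^2}-\frac{bu}{R(u)}\le\nu\min(h^2u,1/u)\le\nu h,
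\]
which gives $\bar L(\lambda)\le L(\lambda)\le\bar L(\lambda)e^{\nu h\lambda}$. Since $L$ decreases,
\[
L(\lambda)\ge L(\infty)\ge\bar L(1/h)\exp\Big(-\nu\int_1^\infty\frac{s\,ds}{2(\cosh s-1)}\Big)\ge ch^\nu .
\]
Finally, $U'_\lambda(y)=L(\lambda)\int_0^\lambda\frac{u}{R(u)L(u)}e^{-uy}du$ is nonnegative and nonincreasing in $y$, and
\begin{equation}\label{eq:ker}
\frac1b\Big(\frac1L\Big)'(u)=\frac u{R(u)L(u)}\le\frac1\alpha(1+u/\beta)^{\nu-1}.
\end{equation}
The equality gives the first bound in \eqref{eq:U}, and the inequality gives the second.
\end{proof}

\subsection{The occupation measure}

\begin{proposition}\label{P2}
For $h\le r\le1$, we have $\E\mu((-h,r])\le Cr^\nu$. Consequently,
\begin{equation}\label{eq:neg}
\E\mu(y_-)\le Ch^{\nu+1},\qquad
\E\mu\big((y_++r)^{-p}\big)\le\begin{cases}C_p,&0<p<\nu,\\ C\log(e/r),&p=\nu.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
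By \eqref{eq:key}, \eqref{eq:ito}, concavity, and \eqref{eq:U} with $\delta=x$,
\[
\E\mu(e^{-\lambda y_+})\le L(\lambda)+T^{-1}U'_\lambda(x)\,(\E X_T-x)\le CL(\lambda).
\]
Take $\lambda=1/r$, so that $L(\lambda)\le e^\nu(\beta r)^\nu$ by \eqref{eq:L}. This proves the first claim. For \eqref{eq:neg}, use $y_-\le h\one_{y\le h}$ and $(y_++r)^{-p}=p\int_r^\infty s^{-p-1}\one_{y_++r\le s}\,ds$.
\end{proof}

\begin{proposition}\label{P3}
Let $N,T\to\infty$. Let $f_N$ be functions on $(-h,\infty)$ that converge to a continuous function $f$, locally uniformly on $(0,\infty)$. Then $\mu(f_N)\to\gamma(f)$ in probability in each of the following cases:
\begin{itemize}
\item[(a)] $\E\mu(|f_N|^p)\le C$ for some $p>1$;
\item[(b)] $f_N\ge0$ and $\gamma(f)=\infty$.
\end{itemize}
In particular, for every $\nu>0$, $(I,\mu(y_+),1/J)\to(v_0,v_0,q)$ in probability.
\end{proposition}

\begin{proof}
Fix $\lambda$. The outer terms in \eqref{eq:key} differ by at most $e^{\lambda h}-1$. By Lemma~\ref{L2}, \eqref{eq:L} and \eqref{eq:U}, $\mu(e^{-\lambda y_+})\to\bar L(\lambda)$ in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $\lambda\ge0$. The continuity theorem for Laplace transforms then gives
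\begin{equation}\label{eq:vague}
\mu(\chi)\xrightarrow{\PP}\gamma(\chi)\qquad\text{for all }\chi\in C_c(0,\infty).
\end{equation}
Thus $\mu(\chi f_N)\to\gamma(\chi f)$ in probability. Let $0\le\chi\uparrow1$ on $(0,\infty)$. Case (b) follows at once. In case (a), $\gamma(|f|)<\infty$ by Fatou's lemma, and H\"older's inequality gives
\[
\limsup\E\mu\big((1-\chi)|f_N|\big)\le C\gamma(1-\chi)^{1-1/p},
\]
which tends to $0$ as $\chi\uparrow1$.

For $I$ and $\mu(y_+)$, use (a) and Lemma~\ref{L1}. For $J$, use (b) if $\nu\le1$. If $\nu>1$, use (a), together with \eqref{eq:neg} and $y+\eta\ge y_++h$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

By passing to subsequences, it suffices to treat $N\to\infty$ and $T=T_N\to T_0\in[1,\infty]$.

Suppose $T_0=\infty$. Then $(X_T,I,J)\law\gamma\otimes\delta_{v_0}\otimes\delta_{1/q}$, by Lemma~\ref{L1}(ii) and Proposition~\ref{P3}. The CIR triple has the same limit, by ergodicity.

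Suppose $T_0<\infty$. The equation with coefficients $b-\alpha y$ and $\sqrt{2ay_+}$ is well posed on $\R$, by the Yamada--Watanabe criterion. So $X\law\bar X$ in the Skorokhod space, by Theorem~\ref{B}(iii). For $\delta>0$, put $J^\delta=\mu(1/(y\vee\delta))$, and define $\bar J^\delta_T$ in the same way. By continuous mapping,
\[
(X_T,I,J^\delta)\law(\bar X_{T_0},\bar I_{T_0},\bar J^\delta_{T_0}).
\]
Fix $p\in(1,\nu)$. For $h\le\delta$, separating $y>\delta$ from $y\le\delta$ gives
\[
\E|J-J^\delta|\le\eta\delta^{-2}+2(2\delta)^{p-1}\E\mu\big((y_++h)^{-p}\big)\le\eta\delta^{-2}+C\delta^{p-1}.
\]
Since $\bar X$ is positive, $\bar J^\delta_{T_0}\to\bar J_{T_0}$ almost surely as $\delta\to0$. Letting $N\to\infty$ and then $\delta\to0$, we obtain $(X_T,I,J)\law(\bar X_{T_0},\bar I_{T_0},\bar J_{T_0})$. The CIR triple is continuous in $T$, so it has the same limit.\qed

\section{Proof of Theorem~\ref{T2}: consistencies}

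We have $[X]_T=h^2(Z^+_T+Z^-_T)=hM^\circ_T+2aT\mu(y_+)$ and $\mu(y_+)=I+\mu(y_-)$. Therefore
\begin{equation}\label{eq:a}
\widehat a-a=\frac{hM^\circ_T}{2TI}+\frac{a\,\mu(y_-)}I,\qquad
\widetilde a-a=\frac{hM^\circ_T}{2T\mu(y_+)} .
\end{equation}
Here $M^\circ_T=\OP(\sqrt T)$ and $0\le\mu(y_-)\le h$. By Proposition~\ref{P3}, in probability, $\widehat v_0\to v_0$, $\widehat a\to a$ and $\widehat\alpha\to a/(v_0-q)=\alpha/(\nu\wedge1)$.\qed

\section{Proof of Theorem~\ref{T3}: asymptotic normalities}

Let $(G_0,G_1,G_2)$ be a centered Gaussian vector with covariance
\[
2a\begin{pmatrix}v_0&q&0\\q&q&0\\0&0&v_0\end{pmatrix}.
\]
Thus $G_1=0$ when $\nu\le1$. Since $v_0-q=a(\nu\wedge1)/\alpha$, a direct computation gives
\begin{equation}\label{eq:G}
\Big(\frac{G_0}\alpha,\ \frac{G_2}{2v_0},\ \frac{G_1-G_0}{v_0-q}\Big)\sim\mathcal N(0,\Sigma).
\end{equation}
Put $V_0=\alpha\sqrt T(I-v_0)$ and $V_2=M^\circ_T/\sqrt T$. By \eqref{eq:X}, $V_0=(M_T+x-X_T)/\sqrt T$. Hence \eqref{eq:br}, Proposition~\ref{P3} and Theorem~\ref{B}(i) give, for every $\nu>0$,
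\begin{equation}\label{eq:V}
(V_0,V_2)\law(G_0,G_2).
\end{equation}

\subsection{Expansion of $1/J$}

\begin{proposition}\label{P4}
Let $\nu\ge1$ and $N,T\to\infty$. Then
\[
\frac1J=q+\frac{V_1}{\alpha\sqrt T}+\frac{\rho(\eta)}\beta\,(1+\oP(1)),
\qquad\text{where }(V_0,V_1,V_2)\law(G_0,G_1,G_2).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a martingale decomposition.} Put $\eta'=\eta-\nu h$, so that $\eta'\sim\eta$ and $\eta'-h\ge\eta/2$. Define
\[
W=\int_0^\infty e^{-\lambda\eta}U_\lambda\,d\lambda,\qquad
j=\int_0^\infty e^{-\lambda\eta}L(\lambda)\,d\lambda,\qquad
\bar\jmath(r)=\int_0^\infty e^{-\lambda r}\bar L(\lambda)\,d\lambda=\gamma\Big(\frac1{y+r}\Big).
\]
By \eqref{eq:L}, $\bar\jmath(\eta)\le j\le\bar\jmath(\eta')$. Since $U_\lambda(0)=0$, the first bound in \eqref{eq:U} shows that $W$ is well defined and that $\A$ may be applied under the integral. Integrating \eqref{eq:key} gives
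\[
\frac1{y_++\eta}\le j+\A W(y)\le\frac1{y+\eta}.
\]
The outer terms differ by at most $2y_-/\eta^2$. By \eqref{eq:neg}, $\E\mu(2y_-/\eta^2)\le Ch^{\nu+1}/\eta^2=o(\eta^{\nu-1})$.

Next,
\begin{equation}\label{eq:Wint}
W'(y)=\int_0^\infty\frac{ue^{-uy}}{R(u)L(u)}\int_u^\infty e^{-\lambda\eta}L(\lambda)\,d\lambda\,du .
\end{equation}
By \eqref{eq:L} and the substitution $\lambda=u+(1+u/\beta)s$, the inner integral is at most $e^{-u\eta'}(1+u/\beta)^{1-\nu}\,\bar\jmath(\eta')$. With \eqref{eq:ker}, this yields
\begin{equation}\label{eq:W}
0\le W'(y)\le\frac{\bar\jmath(\eta')}{\alpha(y+\eta')},\qquad
y_+|\nabla_\pm W|\le C\bar\jmath(\eta'),\qquad
y_+(\nabla_\pm W)^2\le\frac{C\,\bar\jmath(\eta')^2}{y_++\eta/2}.
\end{equation}
On $\{X_T>0\}$ we get $|W(X_T)-W(x)|\le C\bar\jmath(\eta')|\log(X_T/x)|$. So $W(X_T)-W(x)=\OP(\bar\jmath(\eta'))$, by Lemma~\ref{L1}(ii). Now \eqref{eq:ito} gives
\begin{equation}\label{eq:J}
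J=j-\frac{M^W_T}T+\OP\Big(\frac{\bar\jmath(\eta')}T\Big)+\oP(\eta^{\nu-1}).
\end{equation}

\emph{Step 2: the case $\nu>1$.} Here $q=(\nu-1)/\beta$, and
\[
\frac1q-\bar\jmath(\eta)=\frac{\eta\beta^\nu}{\Gamma(\nu)}\int_0^\infty\frac{y^{\nu-2}e^{-\beta y}}{y+\eta}\,dy\sim\frac{\rho(\eta)}{\beta q^2}.
\]
Indeed, the integral is equivalent to $\Gamma(\nu-2)\beta^{2-\nu}$ if $\nu>2$, and to $\log(1/\eta)$ if $\nu=2$. If $\nu<2$, the substitution $y=\eta s$ shows that it is equivalent to $\Gamma(\nu-1)\Gamma(2-\nu)\eta^{\nu-2}$. Since $\rho(\eta')\sim\rho(\eta)$, we also have $1/q-j\sim\rho(\eta)/(\beta q^2)$.

Note that $\eta^{\nu-1}=O(\rho(\eta))$, and that $1/J-q=-(q/J)(J-1/q)$ with $q/J\to q^2$ in probability. So \eqref{eq:J} gives the stated expansion, with
\[
V_1=(\alpha q^2+\oP(1))\,M^W_T/\sqrt T+\oP(1).
\]
For $y>0$, the integrand in \eqref{eq:Wint} is bounded by $\alpha^{-1}(1+u/\beta)^{\nu-1}e^{-uy}\bar L(\lambda)$ and converges to it. Hence $W'(y)\to1/(\alpha qy)$. By monotonicity, the convergence is locally uniform on $(0,\infty)$, and the same then holds for $\nabla_\pm W$. By \eqref{eq:W} and \eqref{eq:neg}, Proposition~\ref{P3}(a) applies to the brackets \eqref{eq:br} with any $p\in(1,\nu)$. In probability,
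\[
\frac{\langle\alpha q^2M^W\rangle_T}T\to2aq^2\gamma(1/y)=2aq,\qquad
\frac{\langle\alpha q^2M^W,M\rangle_T}T\to2aq,\qquad
\frac{\langle M^W,M^\circ\rangle_T}T\to0 .
\]
The jumps of $M^W$ are at most $Ch/\eta$. Theorem~\ref{B}(i) gives the joint convergence.

\emph{Step 3: the case $\nu=1$.} Put $\ell=\log(1/\eta)$. Then $j\sim\bar\jmath(\eta')\sim\beta\ell$. By \eqref{eq:W} and \eqref{eq:neg}, $\E\langle M^W\rangle_T\le CT\ell^3$. We split the sequence of pairs $(N,T)$ into two subsequences.

If $\ell\le T^{3/4}$, then $M^W_T/T=\OP(\ell T^{-1/8})$. So \eqref{eq:J} gives $J/(\beta\ell)\to1$ in probability, and the expansion holds with $V_1=0$.

If $\ell>T^{3/4}$, replace $\eta$ by the larger number $e^{-T^{3/4}}$. This decreases $J$ and preserves $h\ll\eta\ll1$, which is the only property of $\eta$ that we have used. The previous case then shows that $1/J=\OP(T^{-3/4})$. Since also $\rho(\eta)\le T^{-3/4}$, the expansion holds with $V_1=\OP(T^{-1/4})$.

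In both cases $V_1\to0=G_1$, and \eqref{eq:V} completes the proof.
\end{proof}

\subsection{The bias of $\widehat a$}

By \eqref{eq:a}, the bias of $\widehat a$ comes from $\mu(y_-)$. We need a lower bound that matches \eqref{eq:neg}.

\begin{proposition}\label{P5}
For every $\nu>0$, as $N,T\to\infty$, we have $\mu(y_-)/h\ge ch^\nu-\oP(T^{-1/2})$.
\end{proposition}

\begin{proof}
\emph{Step 1: time spent below $h/2$.} Fix $K\ge1$. By \eqref{eq:U} and $L(K/h)\le Ch^\nu$, Lemma~\ref{L2} gives $\mu(\A U_{K/h})=\oP(T^{-1/2})$. By \eqref{eq:key} and \eqref{eq:L}, there are $c_0,C_0>0$, independent of $K$, such that
\[
\mu(e^{-Ky/h})\ge c_0h^\nu-\oP(T^{-1/2}),\qquad \mu(e^{-y_+/h})\le C_0h^\nu+\oP(T^{-1/2}).
\]
For $y>-h$, we have $e^{-Ky/h}\le e^K\one_{y\le h/2}+e^{-(K-1)/2}e^{-y_+/h}$. Choosing $K$ with $C_0e^{-(K-1)/2}\le c_0/2$, we get
\begin{equation}\label{eq:low}
\mu((-h,h/2])\ge ch^\nu-\oP(T^{-1/2}).
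\end{equation}

\emph{Step 2: passing below zero.} If $f(y)=h\phi(z)$ with $z=y/h>-1$, then
\[
\A f(y)=(b-\alpha hz)\phi'(z)+az_+\big(\phi(z+1)+\phi(z-1)-2\phi(z)\big).
\]
Fix a $C^1$ function $\phi_0\ge0$, supported in $[-\frac12,\frac12]$, with $\phi'_0(0)=1$. Let $f_0$ be the corresponding function of $y$. There are $\delta\in(0,\frac12)$ and $C_1>0$, independent of $N$, such that
\[
\A f_0\ge b/2\ \text{ if }|z|\le\delta,\qquad \A f_0\ge0\ \text{ if }|z|>\tfrac12,\qquad \A f_0\ge-C_1\ \text{ everywhere}.
\]
The function $f_1$ corresponding to $\phi_1(z)=(z_-)^2$ satisfies
\[
\A f_1\ge az_+\big((1-z)_+\big)^2-2(b+\alpha)z_- .
\]
Choose $C_2$ with $C_2a\delta/4\ge C_1+b/2$, and let $f=f_0+C_2f_1$. Examining in turn the ranges $z<-\delta$, $|z|\le\delta$, $\delta<z\le\frac12$ and $z>\frac12$, we find
\[
\A f(y)\ge\tfrac b2\,\one_{y\le h/2}-Cy_-/h .
\]
The derivative $f'$ is bounded uniformly in $N$ and vanishes for $y\ge h/2$. So $\mu(\A f)=\oP(T^{-1/2})$ by Lemma~\ref{L2}, and \eqref{eq:low} gives the result.
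\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{T3}]
We work on $\{I>0\}$, whose probability tends to one. By \eqref{eq:a}, the first two coordinates of $\mathcal E$ are
\[
\frac{V_0}\alpha\qquad\text{and}\qquad\frac{V_2}{2I}+D,\qquad\text{where } D=\frac{a\sqrt T\,\mu(y_-)}{hI}\ge0 .
\]
Propositions~\ref{P2} and~\ref{P5} give
\[
c\sqrt{T/N^\nu}-\oP(1)\le D=\OP\big(\sqrt{T/N^\nu}\big).
\]
With \eqref{eq:V}, this proves the convergences in (iii). If $T/N^\nu$ stays away from $0$ along a subsequence, then along it the second coordinate is positive with a probability whose lower limit exceeds $\frac12$. This proves the necessity in (iii).

Let $\nu\ge1$, so that $v_0-q=a/\alpha$. Proposition~\ref{P4} gives
\[
\sqrt T(\widehat\alpha-\alpha)=\frac{V_1-V_0+a\sqrt T\rho(\eta)(1+\oP(1))+\sqrt T(\widehat a-a)}{I-1/J}.
\]
The denominator tends to $a/\alpha$ in probability. Since $\rho(\eta)\ge c\eta\gg h$,
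\[
\sqrt T(\widehat a-a)=\OP\big(h+\sqrt Th^{\nu+1}\big)=\oP(1)+\oP\big(\sqrt T\rho(\eta)\big).
\]
Part (i) now follows from \eqref{eq:G}.

If $\nu\ge1$ and $\sqrt T\rho(\eta)\to0$, then $T=o(N)$. Thus $D\to0$ in probability and $\mathcal E\law\mathcal N(0,\Sigma)$. If $\nu\ge1$ and $\sqrt T\rho(\eta)\to r\in(0,\infty]$ along a subsequence, the third coordinate tends along it to $\mathcal N(\alpha r,2\alpha)$, or to $+\infty$ when $r=\infty$. If $\nu<1$, it tends to $+\infty$ by Theorem~\ref{T2}. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\nu\ge1$, the conditions in the table say that $\sqrt T\rho(h)\to0$. This is necessary by Theorem~\ref{T3}(ii), because $\rho$ increases near $0$. Conversely, $\rho(Kh)\le2K\rho(h)$ for $1\le K\le h^{-1/2}$. So we may take $\eta_N=K_Nh$ with $K_N\to\infty$ slowly enough.
\end{proof}

\section{Proof of Theorem~\ref{T4}: the new estimators}\label{sec:T4}

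Assume $\Delta\le1$, and let $\E_k$ denote conditional expectation given the past at time $k\Delta$. For $s\ge k\Delta$, equation \eqref{eq:X} gives
\begin{equation}\label{eq:voc}
X_s-v_0=e^{-\alpha(s-k\Delta)}(x_k-v_0)+\int_{k\Delta}^se^{-\alpha(s-r)}\,dM_r .
\end{equation}

\subsection{Two exact regressions}

Put $\tau=\tanh(\alpha\Delta/2)$ and $\theta_\Delta=2\tau/\Delta$. Let $z_k=(M_{(k+1)\Delta}-M_{k\Delta})/h$, which is an integer, and let $d^\circ_k=d_k-hz_k$. Multiply \eqref{eq:voc} at $s=(k+1)\Delta$ by $1+\tau$, and use $(1+\tau)e^{-\alpha\Delta}=1-\tau$. For both $Y=d$ and $Y=d^\circ$ we obtain
\begin{equation}\label{eq:reg}
Y_k=\Delta\,\theta_\Delta(v_0-m_k)+\int_{k\Delta}^{(k+1)\Delta}\kappa\big((k+1)\Delta-s\big)\,dM_s,
\end{equation}
where, uniformly in $u\in[0,\Delta]$,
\[
\kappa(u)=\begin{cases}
(1+\tau)e^{-\alpha u}=1+O(\Delta)&\text{if }Y=d,\\
(1+\tau)e^{-\alpha u}-1=\alpha(\Delta/2-u)+O(\Delta^2)&\text{if }Y=d^\circ.
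\end{cases}
\]
Let $\sigma^2=\Delta^{-1}\int_0^\Delta\kappa(u)^2du$. Then $\sigma\to1$ in the first case, and $\sigma\sim\alpha\Delta/\sqrt{12}$ in the second. In both cases $|\kappa|\le C\sigma$.

\begin{proposition}\label{P6}
Let $\nu>0$, $N,T\to\infty$ and $\Delta\to0$. For $Y=d$ and for $Y=d^\circ$,
\[
\Big(\frac{\sqrt T}\sigma(v(Y)-v_0),\ \sqrt{NT}(\widetilde a-a),\ \frac{\sqrt T}\sigma(\theta(Y)-\theta_\Delta)\Big)\law\mathcal N(0,\Sigma).
\]
The same holds with $\alpha(Y)-\alpha$ in place of $\theta(Y)-\theta_\Delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: sampled averages.} Let $w(y)=1/(y_++h+\sqrt\Delta)$, so that $w_k=w(x_k)\le\Delta^{-1/2}$ and $|x_k|\le1/w_k$. Let $s\in[k\Delta,(k+1)\Delta]$. By \eqref{eq:voc},
\[
\E_k(X_s)_+\le(x_k)_++b\Delta+h\le C/w_k .
\]
Using \eqref{eq:voc} again, with It\^o's isometry, we get
\begin{equation}\label{eq:inc}
\E_k|X_s-x_k|\le C\Delta(1+1/w_k)+C\sqrt{\Delta/w_k}\le C\Delta^{1/4}/w_k .
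\end{equation}
Jensen's inequality gives $\E_k[w(X_s)^p]\ge c\,w_k^p$. So, by \eqref{eq:neg},
\begin{equation}\label{eq:wp}
\E\,\En(w^p)\le C\,\E\mu(w^p)\le C_p\qquad\text{for }0<p<\nu .
\end{equation}
Let $\mu_\Delta=n^{-1}\sum_{k<n}\delta_{x_k}$. By \eqref{eq:inc} and Lemma~\ref{L1}, $\E|\mu_\Delta(f)-\mu(f)|\to0$ for every Lipschitz function $f$. Hence $\mu_\Delta$ satisfies \eqref{eq:vague}, and the proof of Proposition~\ref{P3} applies to it. Also $\E|w_k(m_k-x_k)|\le C\Delta^{1/4}$, by \eqref{eq:inc}. We conclude that, in probability,
\begin{equation}\label{eq:lln}
\En m\to v_0,\quad\mu_\Delta(y_+)\to v_0,\quad\En(wm)\to1,\quad\mu_\Delta(wy_+)\to1,\quad 1/\En w\to q .
\end{equation}
If $\nu>1$, we also have $\mu_\Delta(w^2y_+)\to1/q$, by \eqref{eq:wp} and $w^2y_+\le w$.

\emph{Step 2: the noise.} Write the integral in \eqref{eq:reg} as $\sigma\xi_k$. Then $\xi_k=\int_{k\Delta}^{(k+1)\Delta}\varphi\,dM$, where $\varphi$ is deterministic, $|\varphi|\le C$ and $\int_{k\Delta}^{(k+1)\Delta}\varphi^2=\Delta$. Put $S_i=T^{-1/2}\sum_kw_k^i\,\xi_k$ for $i=0,1$. We claim that
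\begin{equation}\label{eq:S}
(S_0,\ S_1/\En w,\ V_2)\law(G_0,G_1,G_2).
\end{equation}
Each $S_i$ is the terminal value of a stochastic integral against $M$. This martingale is orthogonal to $M^\circ$, and its jumps are at most $C/\sqrt T$, because $hw_k\le1$. The bracket of $S_i$ and $S_l$ is
\[
\frac{2a}T\sum_kw_k^{i+l}\int_{k\Delta}^{(k+1)\Delta}\varphi(s)^2(X_s)_+\,ds=2a\,\mu_\Delta(w^{i+l}y_+)+e_{il},
\]
where $\E|e_{il}|\le C\Delta^{1/4}\,\E\,\En(w^{i+l-1})$ by \eqref{eq:inc}.

If $\nu>1$, these errors vanish by \eqref{eq:wp} and Lemma~\ref{L1}. The brackets tend to $2av_0$, $2a$ and $2a/q$ for $i+l=0,1,2$. Theorem~\ref{B}(i) and \eqref{eq:lln} give \eqref{eq:S}.

If $\nu\le1$, the same argument gives $(S_0,V_2)\law(G_0,G_2)$. Since $\E_k\xi_k^2\le C\Delta/w_k$, the conditional variances of the terms of $S_1$ add up to at most $C\En w$. Stopping the sum just before they exceed $Cr$ shows that $\PP(|S_1|>s,\ \En w\le r)\le Cr/s^2$. For $\varepsilon,K>0$, it follows that
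\[
\PP\big(|S_1|>\varepsilon\En w,\ \En w\ge K\big)
\le\sum_{i\ge0}\PP\big(|S_1|>\varepsilon2^iK,\ \En w\le2^{i+1}K\big)\le\frac C{\varepsilon^2K}.
\]
As $\En w\to\infty$ in probability, $S_1/\En w\to0=G_1$. This proves \eqref{eq:S}.

\emph{Step 3: the estimators.} Substituting \eqref{eq:reg} into \eqref{eq:fit} gives
\[
\frac{\sqrt T}\sigma(\theta(Y)-\theta_\Delta)=\frac{S_1/\En w-S_0}{\En m-\En(wm)/\En w},\qquad
v(Y)-v_0=\frac{\sigma S_0/\sqrt T+(\theta(Y)-\theta_\Delta)(\En m-v_0)}{\theta(Y)} .
\]
The first denominator tends to $v_0-q>0$, and hence $\theta(Y)\to\alpha$ in probability. By \eqref{eq:a}, $\sqrt{NT}(\widetilde a-a)=V_2/(2\mu(y_+))$. The first claim follows from \eqref{eq:lln}, \eqref{eq:S} and \eqref{eq:G}. The map $\theta\mapsto\frac2\Delta\operatorname{artanh}(\Delta\theta/2)$ sends $\theta_\Delta$ to $\alpha$, and its derivative tends to $1$ uniformly on bounded sets. This gives the second claim.
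\end{proof}

Taking $Y=d$ proves Theorem~\ref{T4}(i).

\subsection{Recovering the net counts}

Part (ii) follows from Proposition~\ref{P6} with $Y=d^\circ$, together with the next lemma.

\begin{lemma}
Under \eqref{eq:mesh}, $\PP(d^*=d^\circ)\to1$.
\end{lemma}

\begin{proof}
Let $\sigma\xi_k$ be the noise in \eqref{eq:reg} for $Y=d^\circ$. The number that is rounded to define $\widehat z_k$ equals
\[
z_k+\frac\Delta h\Big(\theta_\Delta(v_0-m_k)-\theta(d)(\widetilde v_0-m_k)\Big)+\frac{\sigma\xi_k}h .
\]
By Lemma~\ref{L1}(i), the event $\Omega_T=\{\sup_{s\le T}X_s\le(2/\lambda_0)\log T\}$ has probability tending to one. By Proposition~\ref{P6} with $Y=d$, the middle term is $\OP(\sqrt N\Delta\log T/\sqrt T)$, uniformly in $k$. Since $T\le n$, it tends to $0$ by \eqref{eq:mesh}.

The variable $\sigma\xi_k/h$ is the terminal value of a martingale with jumps at most $C\Delta$. On $\Omega_T$, its bracket is at most $CN\Delta^3\log T$. Theorem~\ref{B}(ii) gives
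\[
\PP\Big(\Omega_T,\ \max_{k<n}\frac{|\sigma\xi_k|}h\ge\frac14\Big)\le2n\exp\Big(-\frac c{N\Delta^3\log T+\Delta}\Big).
\]
Condition \eqref{eq:mesh} implies that $N\Delta^3\log^2n\to0$ and $\Delta\log n\to0$, so this bound tends to $0$. With probability tending to one, therefore, $\widehat z_k=z_k$ for all $k<n$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{L1}: a priori estimates}\label{app:A}

(i) Let $\lambda_0=\min(1,\beta/4)$ and $F(y)=e^{\lambda_0y}$. Then $a\psi(\lambda_0)\le2a\lambda_0^2\le\alpha\lambda_0/2$. Since $y_-\le1$,
\[
\A F(y)=\big(\lambda_0(b-\alpha y)+a\psi(\lambda_0)y_+\big)F(y)\le\lambda_0\big(b+\alpha-\tfrac\alpha2y_+\big)F(y)\le C-F(y).
\]
Apply It\^o's formula to $F(X_t)$, stopped when $X$ first reaches or exceeds $r$. We get
\[
\PP\Big(\sup_{s\le T}X_s\ge r\Big)\le(F(x)+CT)e^{-\lambda_0r}.
\]
In particular, the process does not explode. The same argument for $e^tF(X_t)$, followed by Fatou's lemma, gives $\E F(X_t)\le F(x)+C$.

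(ii) For an integer $k\ge1$, the binomial formula and $|y_+-y|\le h$ give
\[
\A y^k=-k\alpha y^k+k\big(b+a(k-1)\big)y^{k-1}+O\big(h(1+|y|^k)\big).
\]
By (i), the moments $u_k(t)=\E X_t^k$ satisfy
\[
u_k'=-k\alpha u_k+k\big(b+a(k-1)\big)u_{k-1}+O(h),
\]
uniformly in $t$. The moments $\bar u_k$ of $\bar X$ solve the same system without the error term. By variation of constants and induction on $k$, $\sup_t|u_k(t)-\bar u_k(t)|\le C_kh$, and $\bar u_k(t)\to\beta^{-k}\prod_{i=0}^{k-1}(\nu+i)$ as $t\to\infty$. These limits are the moments of $\gamma$, which determine it.\qed

\section{Limit theorems for martingales}

Part (i) below is the martingale central limit theorem \cite[Section 5.5]{LS}, which we apply after rescaling time by $T$. Part (ii) is Bernstein's inequality \cite[Lemma 2.1]{vdG}. Part (iii) is a special case of \cite[Chapter 7, Theorem 4.1]{EK}.

\begin{theorem}\label{B}
\begin{itemize}
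\item[(i)] Let $\mathcal M^r$ be square-integrable $\R^d$-valued martingales on $[0,1]$, starting at $0$, whose jumps are bounded by constants tending to $0$. If $\langle\mathcal M^r\rangle_1$ converges in probability to a deterministic matrix $Q$, then $\mathcal M^r_1\law\mathcal N(0,Q)$.
\item[(ii)] Let $\mathcal M$ be a real square-integrable martingale starting at $0$, with jumps bounded by $K$. For $r,v,t>0$,
\[
\PP\big(|\mathcal M_t|\ge r,\ \langle\mathcal M\rangle_t\le v\big)\le2\exp\Big(-\frac{r^2}{2(v+Kr)}\Big).
\]
\item[(iii)] Let $f$ and $g\ge0$ be continuous functions on $\R$ such that $d\Xi=f(\Xi)dt+\sqrt{g(\Xi)}\,dB$ is well posed. Let $\Xi^r$ be c\`adl\`ag processes starting at $x$, whose jumps are bounded by constants tending to $0$. Suppose that $\Xi^r-\int_0^\cdot f(\Xi^r_s)ds$ is a local martingale with bracket $\int_0^\cdot g(\Xi^r_s)ds$. Then $\Xi^r$ converges in law, in the Skorokhod space, to the solution starting at $x$.
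\end{itemize}
\end{theorem}

\begin{thebibliography}{99}
\bibitem{BBE} N. Belmabrouk, M. Ben Alaya and X. Erny. Estimation for high-dimensional Hawkes processes with inhibition via CIR approximation. arXiv:2611.33484, 2026.
\bibitem{BK} M. Ben Alaya and A. Kebaier. Parameter estimation for the square-root diffusions: ergodic and nonergodic cases. \emph{Stoch. Models} 28, 2012.
\bibitem{Bha} R. N. Bhattacharya. On the functional central limit theorem and the law of the iterated logarithm for Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 60, 1982.
\bibitem{BS} B. M. Bibby and M. S{\o}rensen. Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli} 1, 1995.
\bibitem{CHM} Y. Cheng, N. Hufnagel and H. Masuda. Estimation of ergodic square-root diffusion under high-frequency sampling. arXiv:2103.15457.
\bibitem{DFM} X. Duhalde, C. Foucart and C. Ma. On the hitting times of continuous-state branching processes with immigration. arXiv:1310.7401.
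\bibitem{dRdC} M. du Roy de Chaumaray. Weighted least squares estimation for the subcritical Heston process. arXiv:1509.09167.
\bibitem{DH} C. Duval and M. Hoffmann. Statistical inference across time scales. arXiv:1106.1031.
\bibitem{ELL} X. Erny, E. L\"ocherbach and D. Loukianova. Mean field limits for interacting Hawkes processes in a diffusive regime. \emph{Bernoulli} 28, 2022.
\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GLM} A. Gloter, D. Loukianova and H. Mai. Jump filtering and efficient drift estimation for L\'evy-driven SDE's. arXiv:1603.05290.
\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem{KMW} V. Konakov, E. Mammen and J. Woerner. Statistical convergence of Markov experiments to diffusion limits. arXiv:1201.6307.
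\bibitem{LS} R. Sh. Liptser and A. N. Shiryaev. \emph{Theory of Martingales}. Kluwer, 1989.
\bibitem{Mai} H. Mai. Efficient maximum likelihood estimation for L\'evy-driven Ornstein--Uhlenbeck processes. arXiv:1403.2954.
\bibitem{Ning} B. Ning. Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479, 2026.
\bibitem{OR} L. Overbeck and T. Ryd\'en. Estimation in the Cox--Ingersoll--Ross model. \emph{Econometric Theory} 13, 1997.
\bibitem{Pinsky} M. A. Pinsky. Limit theorems for continuous state branching processes with immigration. \emph{Bull. Amer. Math. Soc.} 78, 1972.
\bibitem{vdG} S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1995.
\bibitem{WW} C. Z. Wei and J. Winnicki. Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18, 1990.
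\end{thebibliography}
\end{document}
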